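# On the simultaneous validity of the bootstrap in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For kernel regression on a functional covariate, the bootstrap is known to be valid at one fixed curve. We study the joint law, given the covariates, of the estimation errors over a family of curves and bandwidths. The family has log-complexity $L$, each estimate averages about $N$ responses, and the neighborhoods may overlap arbitrarily. Let $L=O(\log n)$, and let the errors be independent of the covariate and either bounded or of Gaussian type. Under accuracy conditions on the pilot estimator, the naive bootstrap approximates this law over all rectangles at the rate $\sqrt{L/N}$, plus explicit pilot terms and a polynomially small remainder. Local resampling does the same for bounded errors whose law varies smoothly with the covariate. No method can improve the term $\sqrt{L/N}$ in the worst case, so the range $L=o(N)$ is optimal. This range goes beyond asymptotic normality. For disjoint neighborhoods and skewed errors, normal bands fail when $N^{1/3}\ll L\ll N$, and wild bootstrap bands with sub-Gaussian multipliers fail when $N^{1/2}\ll L\ll N$. Integrated Brownian covariates give an example in which both fail while the naive bootstrap is valid.

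**Key words:** Anti-concentration, confidence bands, functional data, kernel estimator, local bootstrap, naive bootstrap, nearest neighbors, wild bootstrap.

## 1 Introduction

In many regression problems the explanatory variable is a curve or an image (see Ferraty and Vieu, 2006). A flexible model for such data is
$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon|\mathcal X)=0,\tag{1.1}$$
where $Y$ is real and $\mathcal X$ takes values in a semi-metric space $(\mathcal E,d)$.

Ferraty, Van Keilegom and Vieu (2010, Theorem 3.2), hereafter FVV, established the validity of the naive and the wild bootstrap for the kernel estimator of $r(\chi)$ at a fixed curve $\chi$. Their result was extended to functional responses by Ferraty *et al.* (2012), and to dependent data by Raña *et al.* (2016), Zhu and Politis (2017) and Krebs (2019). These theorems are pointwise and rest on asymptotic normality. Roy *et al.* (2026) derive simultaneous intervals for infinite-dimensional covariates, again from a central limit theorem.

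For scalar covariates, simultaneous bootstrap inference goes back to Härdle and Marron (1991) and Neumann and Polzehl (1998). The general tool today is Gaussian approximation over rectangles (Chernozhukov *et al.*, 2022). It now reaches root-$n$ rates, up to logarithms, for arbitrary covariances (Chernozhukov *et al.*, 2026; Lopes and Masini, 2026). However, a normal approximation to $M$ averages of $N$ skewed variables requires in general that $\log M=o(N^{1/3})$. This is a serious restriction for functional covariates. Small ball probabilities are then often exponentially small, and controlling the bias leads one to take $N$ equal to a power of $\log n$.

We show that resampling residuals escapes this restriction. Suppose that $L\asymp\log M$ is $O(\log n)$, that the pilot estimator is accurate enough, and that the errors satisfy the conditions of Section 3. Then the bootstrap is simultaneously valid in the whole range $L=o(N)$, with leading error $\sqrt{L/N}$. Both the range and this term are optimal. The wild bootstrap, which is as good as the naive one in the pointwise theory, does not reach this range in general.

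The proof combines a quantile coupling, in the spirit of Bickel and Freedman (1981), with an anti-concentration inequality for non-Gaussian local averages. That inequality adapts an argument of Kane (2014). O'Donnell *et al.* (2018) used his argument to prove a Littlewood–Offord theorem for polytopes, with a matching lower bound. Chernozhukov *et al.* (2022) applied their theorem to the sign bootstrap for symmetric data, and obtained a bound of order $(\log^3(pn)/n)^{1/2}$ in dimension $p$. The exponents $1/3$ and $1/2$ in our negative result are familiar from multiple testing (Fan *et al.*, 2007).

Section 2 describes the resampling schemes and Section 3 states the results. Section 4 treats Gaussian covariates, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Bootstrap in functional regression

Let $(\mathcal X_i,Y_i)$, $i\ge1$, be i.i.d. from (1.1), the first $n$ pairs being observed. Let $\mathcal D$ be the $\sigma$-field generated by the covariates and by any auxiliary curves independent of the data. We write $P^{\mathcal D}$ for probability given $\mathcal D$, and $P^{\mathcal S}$ when the responses are given as well. Put $I(\chi,h)=\{i\le n:d(\mathcal X_i,\chi)\le h\}$ and
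$$\hat r_h(\chi)=\sum_{i=1}^n w_i(\chi,h)Y_i,\qquad w_i(\chi,h)=\frac{K(h^{-1}d(\mathcal X_i,\chi))}{\sum_{j=1}^nK(h^{-1}d(\mathcal X_j,\chi))}.$$
Bandwidths are positive and may depend on the curve and on $\mathcal D$, so nearest neighbor bandwidths are allowed. The pilot estimator $\hat r_b(x)$ uses a bandwidth $b=b(x)$.

*Naive bootstrap.* Give each index $i$ the pool $\Pi_i=\{1,\dots,n\}$.

- Step 1: Compute the residuals $\hat\varepsilon_j=Y_j-\hat r_b(\mathcal X_j)$.
- Step 2: Independently for each $i$, draw $J_i$ uniformly from $\Pi_i$, and set $\varepsilon_i^{boot}=\hat\varepsilon_{J_i}-(\#\Pi_i)^{-1}\sum_{j\in\Pi_i}\hat\varepsilon_j$.
- Step 3: Set $\hat r^{boot}_{hb}(\chi)=\sum_iw_i(\chi,h)\{\hat r_b(\mathcal X_i)+\varepsilon_i^{boot}\}$.

*Local bootstrap.* Use instead the pools $\Pi_i=I(\mathcal X_i,b(\mathcal X_i))$. Local resampling goes back to Shi (1991).

*Wild bootstrap.* In Step 2 take $\varepsilon_i^{boot}=\hat\varepsilon_iV_i$. The multipliers $V_i$ are i.i.d., independent of the data, with mean 0 and variance 1.

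## 3 Simultaneous validity of the bootstrap

Subsection 3.1 gives the assumptions, Subsection 3.2 the main theorem and its optimality, and Subsection 3.3 the consequences for confidence bands. We first fix some notation.

Let $\mathcal T=\mathcal T_n$ be a finite or infinite set of pairs $t=(\chi,h)$, determined by $\mathcal D$. An index $i$ is *active* if it belongs to $I(t)$ for some $t\in\mathcal T$. Let $\mathcal B$ be the collection of distinct sets $I(\chi,s)$, where $\chi$ occurs in $\mathcal T$ and $s\ge0$. The complexity of $\mathcal T$ is $M=\min(\#\mathcal T,\#\mathcal B)$. Define
$$R(t)=\hat r_h(\chi)-r(\chi),\qquad R^{boot}(t)=\hat r_{hb}^{boot}(\chi)-\hat r_b(\chi),\qquad e(x)=\hat r_b(x)-r(x),$$
and
$$\Delta_n=\sup_{y_1,y_2}\Big|P^{\mathcal S}\big(y_1\le R^{boot}\le y_2\text{ on }\mathcal T\big)-P^{\mathcal D}\big(y_1\le R\le y_2\text{ on }\mathcal T\big)\Big|,$$
where $y_1,y_2$ range over all functions from $\mathcal T$ to $[-\infty,\infty]$.

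Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Let $T_x(z)$ be the $\Phi(z)$-quantile of $\varepsilon$ given $\mathcal X=x$, and put
$$\omega(x,x')=\sup_{|z|\le3\sqrt{\log n}}|T_x(z)-T_{x'}(z)|,\qquad \bar\kappa=1+\sup_x\sup_{|z|\le3\sqrt{\log n}}|T_x(z)|.$$

### 3.1 Assumptions

Below, $N\ge1$, $L$, $\gamma\ge0$ and $\rho\in(0,1/2]$ are deterministic sequences. The letters $C$ and $c$ denote positive constants not depending on $n$. Conditions involving the sample are to hold almost surely for all large $n$.

*Conditions on the kernel and the neighborhoods:*

**(A1)** $K$ is nonincreasing on $[0,1]$, vanishes elsewhere, and $K(1)>0$.

**(A2)** $N\le\#I(t)\le CN$ for all $t\in\mathcal T$, and $\log(3M)\le L$.

*Condition on the errors:*

**(A3)** $\inf_xE(\varepsilon^2|\mathcal X=x)>0$, and $\sup_xE(|\varepsilon|^m|\mathcal X=x)<\infty$ for every $m\ge1$.

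By Markov's inequality, (A3) gives $\bar\kappa=n^{o(1)}$. We say that the errors are *of Gaussian type* if $\varepsilon$ is independent of $\mathcal X$ and $T=T_x$ satisfies $\sup_z\{T(z+1)-T(z)\}<\infty$. Bounded laws, normal laws and their convolutions have this last property. Set $\kappa=1$ if the errors are bounded, or if they are of Gaussian type and the naive bootstrap is used. Otherwise set $\kappa=\bar\kappa$.

*Conditions on the pools and the pilot:*

**(A4)** For some $a\in(0,1]$ and every active $i$, we have $\#\Pi_i\ge n^a$. Moreover $|e(\mathcal X_j)|+\omega(\mathcal X_i,\mathcal X_j)$ is at most $C$ for all $j\in\Pi_i$, and at most $\rho$ for all but a fraction $n^{-a}$ of them.

**(A5)** $\big|\sum_iw_i(t)e(\mathcal X_i)-e(\chi)\big|\le\gamma$ for all $t=(\chi,h)\in\mathcal T$.

The exceptional fraction in (A4) leaves room for outlying curves, at which the pilot is poor. Condition (A5) does not ask the bias of $\hat r_h$ to be negligible. It involves only the oscillation of $e$ over a ball of radius $h$, which is the quantity studied in Lemmas A.5 and A.6 of FVV. The next proposition gives simple sufficient conditions.

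**Proposition 3.1**

1. *If $d$ comes from a semi-inner product and the curves of $\mathcal T$ lie in an affine subspace of dimension $p$, then $M\le(n+1)^{p+2}$.*

2. *Assume (A1)–(A3) with $L=O(\log n)$, and let $r$ be bounded and Lipschitz. Let $b(x)$ be the distance from $x$ to its $\lceil n^\nu\rceil$-th nearest sample curve, where $0<\nu<1$. Suppose that $h\le b(\chi)\le s_n\to0$ on $\mathcal T$, and that one of the following holds:*

   - *the bootstrap is naive, $\varepsilon$ is independent of $\mathcal X$, and $b(\mathcal X_j)\le s_n$ for all but a fraction $n^{-c}$ of the sample;*
   - *the bootstrap is local and $\omega(x,x')\le Cd(x,x')$.*

   *Then (A4) and (A5) hold with $\gamma=\rho=C(s_n+n^{-\nu/3})$.*

### 3.2 Main result

**Theorem 3.2** *Assume (A1)–(A5). For the naive and for the local bootstrap, almost surely,*
$$\Delta_n=O\left(\kappa\sqrt{\frac LN}\Big(1+\frac L{\log n}\Big)+\gamma\sqrt{NL}+\rho\Big(L+\log\frac1\rho\Big)+Ln^{-a/10}\right).\tag{3.1}$$
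*In particular, if $\kappa=1$ and $L=O(\log n)$, then $\Delta_n\to0$ almost surely as soon as*
$$L/N\to0,\qquad\gamma\sqrt{NL}\to0,\qquad\rho L\to0.\tag{3.2}$$

**Remark.** For a single curve, (3.2) reads $N\to\infty$, $\gamma\sqrt N\to0$ and $\rho\to0$, where $N$ plays the role of $nF_\chi(h)$ in FVV. Our hypotheses and theirs are not nested. We use neither their small ball conditions nor their covering condition. On the other hand, (A3) is global, and for the naive bootstrap (A4) asks that the law of the error, and not only its variance, be nearly free of the covariate. Our target is the law given the covariates, which suffices for unconditional coverage (Corollary 3.4).

The leading term $\sqrt{L/N}$ cannot be improved by any method. We call the setting *separated* if $K$ is uniform and $\mathcal T$ consists of $M\ge2$ pairs whose sets $I(t)$ are disjoint and have exactly $N$ elements.

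**Theorem 3.3** *Consider a separated setting. Under $P_\theta$, let the responses be Bernoulli$(\theta)$ and independent of the covariates, so that $r\equiv\theta$. In the definition of $\Delta_n$, replace the bootstrap probabilities by arbitrary estimators. Then*
$$\max_{\theta\in\{1/2,\;1/2+1/n\}}P_\theta^{\mathcal D}\Big(\Delta_n\ge\tfrac1{32}\min\big\{1,\sqrt{(\log M)/N}\big\}\Big)\ge\tfrac12-o(1).$$

### 3.3 Building confidence bands

Fix $\alpha\in(0,1)$, and let $\hat q$ be the $(1-\alpha)$-quantile of $\sup_t|R^{boot}(t)|$ under $P^{\mathcal S}$. The band consists of the intervals $\hat r_h(\chi)\pm\hat q$, $(\chi,h)\in\mathcal T$. Its coverage is the probability that all these intervals contain the corresponding $r(\chi)$.

**Corollary 3.4** *The coverage tends to $1-\alpha$ in each of the following cases.*

1. *The bootstrap is naive or local, (A1)–(A5) hold, and the bound in (3.1) tends to zero.*
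2. *The bootstrap is wild with $V_i=\pm1$, the law of $\varepsilon$ given $\mathcal X$ is symmetric, $|e(\mathcal X_i)|\le\rho$ for active $i$, and (A1)–(A3), (A5) and (3.2) hold.*

The band is also simultaneous in $h$. Its asymptotic coverage is therefore at least $1-\alpha$ after any response-dependent choice of bandwidths within $\mathcal T$, for instance by cross-validation.

Symmetry cannot be dropped in the second case. In a separated setting, define the *normal band* by taking for $\hat q$ the $(1-\alpha)$-quantile of the maximum of $M$ independent $|N(0,E\varepsilon^2/N)|$ variables.

**Theorem 3.5** *Let the setting be separated with probability tending to one, with $M$ deterministic and $L=\log(3M)=o(N)$. Let $\varepsilon$ be sub-Gaussian and independent of $\mathcal X$, with $E\varepsilon^3\ne0$, and let $V_1$ be sub-Gaussian. Assume that*
$$\eta:=\max_{t\in\mathcal T,\,i\in I(t)}\big\{|r(\mathcal X_i)-r(\chi)|+|e(\mathcal X_i)|+|e(\chi)|\big\}=o_P\big((NL)^{-1/2}\big).$$

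1. *If $L^3/N\to\infty$, the coverage of the normal band tends to 0. So does that of the wild bootstrap band when $|EV_1^3|<1$.*
2. *If $L^2/N\to\infty$ and $|EV_1^3|\ge1$, the coverage of the wild bootstrap band tends to 1.*

Part 2 covers the two-point multipliers of Härdle and Marron (1991), which FVV use in their numerical work.

## 4 Naive bootstrap in action

Let $\mathcal X$ be a centered Gaussian element of a separable Hilbert space, let $d$ be the norm distance, and suppose that for some $\beta>0$,
$$-\log P(\|\mathcal X\|\le s)\asymp s^{-\beta}\qquad(s\to0).$$
In $L^2[0,1]$, Brownian motion has $\beta=2$ and integrated Brownian motion has $\beta=2/3$ (see Li and Shao, 2001).

We want simultaneous intervals at $M$ new curves, drawn independently from the law of $\mathcal X$. At each of them, $h$ is the distance to the $N$-th nearest sample curve. The pilot uses $\lceil\sqrt n\rceil$ neighbors.

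**Corollary 4.1** *Assume (A1). Let $r$ be bounded and Lipschitz, and let the errors be nondegenerate and of Gaussian type. There is a $\delta>0$ with the following property. If $\log n\le M\le n^\delta$, $L=\log(3M)$ and $L\ll N\ll(\log n)^{2/\beta}/L$, then the naive bootstrap satisfies*
$$\Delta_n=O_P\Big(\sqrt{L/N}+\sqrt{NL}\,(\log n)^{-1/\beta}\Big),$$
*and its band has coverage tending to $1-\alpha$.*

*If moreover $K$ is uniform, $E\varepsilon^3\neq0$ and $N\ll L^2$, then the coverage of the normal band tends to 0, and that of every wild bootstrap band with sub-Gaussian multipliers tends to 0 or 1.*

For integrated Brownian motion and $M=\lfloor n^\delta\rfloor$, the range is $\log n\ll N\ll(\log n)^2$. The condition $N\ll L^2$ then holds throughout it.

## 5 Conclusions/Perspectives

The naive and local bootstraps learn the error law from polynomially many residuals, even when each estimate uses only a few responses. This is why they reproduce large deviations that a normal approximation misses. Two questions remain open. The first is the sharp range when $L\gg\log n$; Remark A.1 removes the factor $1+L/\log n$ only for a special class of errors. The second is the extension to dependent errors, since Lemma A.2 relies on independence.

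## Appendix

Write $T_i=T_{\mathcal X_i}$. After enlarging the probability space, we have $\varepsilon_i=T_i(Z_i)$, where the $Z_i$ are i.i.d. standard normal and independent of $\mathcal D$. By the Borel–Cantelli lemma, almost surely for large $n$,
$$\max_{j\le n}|Z_j|\le3\sqrt{\log n}.\tag{A.1}$$
By (A1), each nonempty level set $\{i:K(h^{-1}d(\mathcal X_i,x))>v\}$, $v\ge0$, equals $I(x,s)$ for some $s\le h$. Integrating over $v\in[0,K(0)]$ gives, for all real $\xi_i$,
$$\Big|\sum_iw_i(x,h)\xi_i\Big|\le\frac{K(0)}{K(1)\,\#I(x,h)}\max_{s\le h}\Big|\sum_{i\in I(x,s)}\xi_i\Big|.\tag{A.2}$$
Also, (A1) and (A2) give $c/N\le w_i(t)\le C/N$ for $t\in\mathcal T$ and $i\in I(t)$.

**Proof of Proposition 3.1.** For part 1, the functions $x\mapsto s^2-d^2(x,\chi)$ lie in a vector space of dimension at most $p+2$. Their nonnegativity sets thus have VC dimension at most $p+2$, and Sauer's lemma applies (van der Vaart and Wellner, 1996, Section 2.6).

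For part 2, let $x$ range over the sample curves and the curves of $\mathcal T$. There are at most $(n+1)(n+M)\le n^C$ sets $I=I(x,s)$. Clip the $Z_i$ at $\pm3\sqrt{\log n}$, which changes nothing under (A.1). The resulting errors are bounded by $\bar\kappa$, and their conditional means are $O(n^{-2})$ by the Cauchy–Schwarz inequality. Hoeffding's inequality and the Borel–Cantelli lemma then give $|\sum_{i\in I}\varepsilon_i|\le C\bar\kappa(\#I\,\log n)^{1/2}$ for all these sets. By (A.2) and the assumptions on $r$,
$$|e(x)|\le C\min\{1,b(x)\}+n^{-\nu/3}.\tag{A.3}$$
The function $b$ is 1-Lipschitz. Hence $b(\mathcal X_i)\le2s_n$ for active $i$, and (A5) follows from (A.3). For the naive bootstrap $\omega=0$, so (A4) also follows from (A.3). For the local bootstrap, use in addition that $d(\mathcal X_i,\mathcal X_j)\le2s_n$ and $b(\mathcal X_j)\le4s_n$ for $j\in\Pi_i$. $\square$

**Proof of Theorem 3.2.** We use Lemmas A.1–A.3 below. Let $k_n$ be the largest Kolmogorov distance, over active $i$, between $\Phi$ and the empirical distribution of $(Z_j)_{j\in\Pi_i}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $k_n\le(2n^{-a}\log n)^{1/2}$ almost surely for large $n$. Fix a realization and a large $n$ for which this bound, (A.1), the assumptions and the conclusion of Lemma A.3 all hold.

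*Step 1: coupling.* Let $Z_1',\dots,Z_n'$ be new independent standard normal variables, and let $P'$ and $E'$ refer to them alone. Let $J_i$ be the index $j\in\Pi_i$ for which $Z_j$ has rank $\lceil\#\Pi_i\,\Phi(Z_i')\rceil$ in the pool. The $J_i$ are independent and uniform on their pools, so we may use them to build $R^{boot}$. The process
$$R'(t)=\sum_iw_i(t)\{r(\mathcal X_i)+T_i(Z_i')\}-r(\chi)$$
has under $P'$ the law of $R$ under $P^{\mathcal D}$. Put $D_i=\hat\varepsilon_{J_i}-T_i(Z_i')$. Since $E'T_i(Z_i')=0$,
$$R^{boot}(t)-R'(t)=\Big\{\sum_iw_i(t)e(\mathcal X_i)-e(\chi)\Big\}+\sum_iw_i(t)(D_i-E'D_i).\tag{A.4}$$
The term in braces is at most $\gamma$ in absolute value.

*Step 2: decomposition of $D_i$.* Let $z_n=\Phi^{-1}(1-1/n)$ for the naive bootstrap with errors of Gaussian type, and $z_n=3\sqrt{\log n}$ otherwise. Let $Z_i^\circ$ be $Z'_i$ clipped to $[-z_n,z_n]$. For active $i$, set
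$$\zeta_i=\hat\varepsilon_{J_i}-T_i(Z_{J_i}),\qquad A_i=T_i(Z_{J_i})-T_i(Z_i^\circ).$$
Then $D_i=D_{i1}+D_{i2}+D_{i3}$, where
$$D_{i1}=\zeta_i1\{|\zeta_i|\le\rho\},\qquad D_{i2}=\zeta_i1\{|\zeta_i|>\rho\}+A_i,\qquad D_{i3}=T_i(Z_i^\circ)-T_i(Z_i').$$

By (A.1), $|\zeta_i|\le|e(\mathcal X_{J_i})|+\omega(\mathcal X_i,\mathcal X_{J_i})$. So (A4) gives $|\zeta_i|\le C$ and $P'(|\zeta_i|>\rho)\le n^{-a}$.

The two terms of $A_i$ lie in $[-\bar\kappa,\bar\kappa]$, and their distribution functions differ by at most $k_n+2/n$. Both are nondecreasing in $Z_i'$, so $E'|A_i|$ equals the $L^1$ distance between these distribution functions. Hence $E'A_i^2\le4\bar\kappa^2(k_n+2/n)$. We always have $|A_i|\le2\bar\kappa$. For the naive bootstrap with errors of Gaussian type, Lemma A.3 improves this to $|A_i|\le C$. Since $\bar\kappa=n^{o(1)}$, we obtain in all cases
$$|D_{i2}-E'D_{i2}|\le C_1\kappa,\qquad E'D_{i2}^2\le n^{-a/3}.\tag{A.5}$$

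Finally, $|D_{i3}|\le O_i$, where
$$O_i=\{T_i(|Z_i'|)-T_i(z_n)+T_i(-z_n)-T_i(-|Z_i'|)\}\,1\{|Z_i'|>z_n\}$$
depends only on $|Z_i'|$. We have $E'O_i\le C/n$. For the first choice of $z_n$, this follows from $O_i\le C(1+|Z_i'|-z_n)1\{|Z_i'|>z_n\}$. For the second, it follows from (A3) and the Cauchy–Schwarz inequality.

*Step 3: size of the coupling error.* Put $\bar L=L+\log n$. We apply Lemma A.1 twice.

- For the centered $D_{i1}$, use its second bound with $x=\log(1/\rho)$ and $\lambda=\rho^{-1}\{(L+x)/N\}^{1/2}$.
- For the centered $D_{i2}$, use its first bound with (A.5), $x=\log n$ and
$$\lambda=\min\{a\log n/(9C_1\kappa),\ n^{a/9}(\bar L/N)^{1/2}\}.$$
For this choice, $ve^{\lambda B}\le n^{-2a/9}$.

By (A.4), outside an event of $P'$-probability at most $\rho+1/n$, we get $\sup_t|R^{boot}(t)-R'(t)|\le u$, where
$$u=\gamma+C\left\{\rho\sqrt{\frac{L+\log(1/\rho)}N}+\frac{\kappa\bar L}{N\log n}+n^{-a/9}\sqrt{\frac{\bar L}N}+\frac{1+\sum_iO_i}N\right\}.$$
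Note that $u$ is a function of $|Z_1'|,\dots,|Z_n'|$, and that $E'\sum_iO_i\le C$.

*Step 4: rectangles.* Fix $y_1$ and $y_2$. Put $f_+=\sup_t\{R'(t)-y_2(t)\}$ and $f_-=\sup_t\{y_1(t)-R'(t)\}$. Then $R'$ lies in the rectangle if and only if $\max(f_+,f_-)\le0$. If the two processes are within $u$ of each other and only one lies in the rectangle, then $|f_+|\le u$ or $|f_-|\le u$.

Lemma A.2 applies to $f_+$. It also applies to $f_-$, after replacing $T_i(z)$ by $-T_i(-z)$ and $Z_i'$ by $-Z_i'$. Therefore
$$\Delta_n\le\rho+n^{-1}+C\sqrt{NL}\,(E'u+N^{-1}).$$
This gives (3.1), because $n^{-a/9}(L\bar L)^{1/2}=O(Ln^{-a/10})$. $\square$

**Lemma A.1** *Assume (A1) and (A2), and fix the design. For active $i$, let $\xi_i$ be independent and centered, with $|\xi_i|\le B$ and $E\xi_i^2\le v$. For all $x,\lambda>0$, with probability at least $1-e^{-x}$,*
$$\sup_t\Big|\sum_iw_i(t)\xi_i\Big|\le C\Big\{\frac{L+x}{N\lambda}+\lambda ve^{\lambda B}\Big\}.$$
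*The same holds with $B^2$ in place of $ve^{\lambda B}$.*

**Proof.** The supremum is at most $CN^{-1}\max_g|\sum_ig_i\xi_i|$, where $g$ runs over at most $M$ vectors of $[0,1]^n$, each supported on at most $CN$ active indices. If $M=\#\mathcal T$, take the vectors of kernel values divided by $K(0)$. Otherwise use (A.2) and take indicators of members of $\mathcal B$.

Since $e^y\le1+y+y^2e^{|y|}$, we have $\log Ee^{\pm\lambda g_i\xi_i}\le\lambda^2ve^{\lambda B}$. Hoeffding's lemma gives the alternative bound $\lambda^2B^2$. Conclude by Markov's inequality and a union bound over $2M\le e^L$ events. $\square$

**Lemma A.2** *Assume (A1)–(A3), and fix the design. Let $Z_1,\dots,Z_n$ be independent standard normal variables. For $y:\mathcal T\to[-\infty,\infty]$, put*
$$f=\sup_t\Big\{\sum_iw_i(t)T_i(Z_i)-y(t)\Big\}.$$
*If $u\ge0$ is a function of $|Z|=(|Z_1|,\dots,|Z_n|)$, then*
$$P(|f|\le u)\le C\sqrt{NL}\,(Eu+N^{-1}),$$
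*where $C$ does not depend on $y$ or $u$.*

**Proof.** By (A3) and the Cauchy–Schwarz inequality, for $z>0$,
$$c\le E\{T_i(Z_i)-T_i(0)\}^2\le\{T_i(z)-T_i(-z)\}^2+C\bar\Phi(z)^{1/2}.$$
So there is a constant $z_0>0$ for which $T_i(z_0)-T_i(-z_0)$ is bounded away from zero, uniformly in $i$. Call $i$ *movable* if $Z_i\le-z_0$. For a movable $i\in I(t)$, changing the sign of $Z_i$ increases the $t$-th sum by at least $g=c/N$.

Let $p=\Phi(-z_0)$, and let $G$ be the event that every $I(t)$ contains at least $pN/2$ movable indices. We may assume that $L\le pN/16$, since otherwise the claim is trivial. There are at most $M$ distinct sets $I(t)$, so Chernoff's bound gives $P(G^c)\le Me^{-pN/8}\le CN^{-1/2}$. It therefore suffices to prove that
$$P\big(|f|\le u,\ G\ \big|\ |Z|\big)\le C\sqrt{NL}\,(u+N^{-1}).\tag{A.6}$$

Fix $|Z|$. Then $u$ is a constant and $f$ is a nondecreasing function of the bits $\delta_i=1\{Z_i>0\}$. Let $Q_\theta$ make these bits independent Bernoulli$(\theta)$, with expectation $E_\theta$. Let $U=\{f>u\}$.

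We first bound the derivative of $Q_\theta(U)$, following Kane (2014). List the distinct sets $I(t)$ as $I_1,I_2,\dots$. Let $U_j$ be the event that $\sum_iw_i(t)T_i(Z_i)-y(t)>u$ for some $t$ with $I(t)=I_j$. This event is increasing and depends only on the bits in $I_j$. The events $B_j=U_j\setminus\bigcup_{l<j}U_l$ partition $U$.

For $i\notin I_j$, the indicator of $B_j$ is nonincreasing in $\delta_i$, so $E_\theta[1_{B_j}(\delta_i-\theta)]\le0$. Consequently
$$\theta(1-\theta)\frac d{d\theta}Q_\theta(U)=\sum_jE_\theta\Big[1_{B_j}\sum_{i=1}^n(\delta_i-\theta)\Big]\le E_\theta\max_j\Big|\sum_{i\in I_j}(\delta_i-\theta)\Big|\le C\sqrt{NL}.\tag{A.7}$$
The last step is the maximal inequality for sub-Gaussian variables.

Next let $\tau=(8u/g+16)/(pN)$, so that $\tau\le C(u+N^{-1})$. If $\tau>1/2$, then (A.6) is trivial. Otherwise draw $\delta$ from $Q_{1/2}$, and turn each zero into a one independently with probability $\tau$. The resulting vector $\delta'\ge\delta$ has law $Q_{(1+\tau)/2}$.

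Suppose that $\delta\in\{|f|\le u\}\cap G$. Then $\delta\notin U$, and the term of some $t$ in the supremum exceeds $-u-g$. The number of movable indices of $I(t)$ that are changed is binomial, with mean $\mu\ge4u/g+8$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1/2$. In that case the $t$-th term increases by at least $2u+4g$, so $\delta'\in U$.

Since $U$ is increasing, the left side of (A.6) is thus at most $2\{Q_{(1+\tau)/2}(U)-Q_{1/2}(U)\}$. By (A.7), this is at most $C\tau\sqrt{NL}$. $\square$

**Lemma A.3** *Let $z_n=\Phi^{-1}(1-1/n)$. For real $z$, let $z^\circ$ be $z$ clipped to $[-z_n,z_n]$, and let $S(z)$ be the order statistic of rank $\lceil n\Phi(z)\rceil$ of $Z_1,\dots,Z_n$. Almost surely, $\sup_z|S(z)-z^\circ|\le10$ for large $n$.*

**Proof.** We use the inequality $\bar\Phi(x+1)\le e^{-x-1/2}\bar\Phi(x)$. It gives $\sum_nP(Z_n>z_n+1)<\infty$, so eventually $\max_{j\le n}Z_j\le z_n+1$. It also gives $n\bar\Phi(z_n-1)\ge e^{z_n-1/2}\gg\log n$. Let $m(l)=\#\{j\le n:Z_j>l\}$. By Chernoff's bound and the Borel–Cantelli lemma, eventually
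$$\tfrac12n\bar\Phi(l)\le m(l)\le2n\bar\Phi(l)\quad\text{for all integers }0\le l\le z_n-1.$$

Let $z\ge3$ and $x=n\bar\Phi(z^\circ)\ge1$. Counted from the top, $S(z)$ has rank $\lfloor n\bar\Phi(z)\rfloor+1\in[x,2x]$. For $l=\lfloor z^\circ\rfloor-1$ we have $m(l)\ge2x$, so $S(z)>l\ge z^\circ-2$.

Now take $l=\lceil z^\circ\rceil+1$. If $l\le z_n-1$, then $m(l)<x$, so $S(z)\le l$. Otherwise $S(z)\le z_n+1<l+2$. In both cases $|S(z)-z^\circ|\le4$.

The case $z\le-3$ is symmetric. For $|z|\le3$, monotonicity gives $|S(z)|\le7$. $\square$

**Remark A.1.** Suppose that the quantile functions $T_x\circ\Phi^{-1}$ are uniformly Lipschitz, and that (A4) holds with no exceptional indices. Then $|D_i-D_{i1}|\le C(k_n+n^{-a})$. In Step 3 we can treat this whole difference by the second bound of Lemma A.1, with $x=\log n$. The first term of (3.1) then reduces to $\sqrt{L/N}$, for any $L$.

**Proof of Theorem 3.3.** Let $B$ be binomial$(N,1/2)$, and put $p(j)=P(B\ge j)$ and $\lambda(j)=P(B=j)/p(j)$. The ratio $P(B=j+1)/P(B=j)=(N-j)/(j+1)$ decreases in $j$. Hence $\lambda(j)$ is nondecreasing, and $\lambda(j)\ge(2j+1-N)/(j+1)$.

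Let $y$ be the largest integer with $p(y)\ge1/(2M)$. Write $p=p(y)$, $\lambda=\lambda(y)$ and $l=y+1-\lceil N/2\rceil\ge1$. The two properties above give
$$\frac1{2M}>p(y+1)\ge\frac12(1-\lambda)^l,\qquad l\le\lambda(N+1).$$
If $\lambda\le1/2$, it follows that $\log M\le2\lambda l\le2\lambda^2(N+1)$. In all cases, therefore,
$$\lambda\ge\tfrac12\min\big\{1,\sqrt{(\log M)/N}\big\}.$$

Select $m=\lceil1/(2p)\rceil\le M$ elements of $\mathcal T$, and let $W$ be the maximum of $R(t)+1/2$ over them. Consider the event $\{y/N-1/(2n)<W\le y/N\}$, which is a difference of two nested rectangles. For $\theta=1/2$ its probability is at least $m\lambda p(1-p)^{m-1}\ge\lambda/4$. For $\theta=1/2+1/n$ its probability is zero, because $W+1/n$ is a multiple of $1/N$ and $N<n$.

So for one of the two rectangles, the probabilities under the two models differ by at least $\lambda/8$. Any estimate is at distance at least $\lambda/16$ from one of these two values. The two laws of the responses are at total variation distance $O(n^{-1/2})$, and the claim follows. $\square$

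**Proof of Corollary 3.4.** Let $H$ be the distribution function of $\sup_t|R(t)|$ given $\mathcal D$. By Lemma A.2 with $u=0$, applied as in Step 4, its jumps are at most $C\sqrt{L/N}$. For small $\epsilon>0$, on the event $\{\Delta_n\le\epsilon\}$,
$$H^{-1}(1-\alpha-\epsilon)\le\hat q\le H^{-1}(1-\alpha+\epsilon).$$
Both bounds are $\mathcal D$-measurable. The coverage thus differs from $1-\alpha$ by at most $\epsilon+C\sqrt{L/N}+P(\Delta_n>\epsilon)+o(1)$. This proves the first case.

In the second case $T_x$ is odd almost everywhere. So $\varepsilon_iV_i=T_i(Z_i')$ almost surely, where $Z_i'=Z_iV_i$. Let $\mathcal G$ be generated by $\mathcal D$ and $|Z|$. Given $\mathcal D$ and $Z$, the process $R'$ built from these $Z_i'$ has the law of $R$ given $\mathcal G$.

Identity (A.4) holds with $D_i=-e(\mathcal X_i)V_i$. By Lemma A.1, outside an event of conditional probability at most $\rho$, the coupling error is at most
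$$u=\gamma+C\rho\{(L+\log(1/\rho))/N\}^{1/2}.$$
Now use (A.6) in Step 4. The rectangle distance between the bootstrap law and the law of $R$ given $\mathcal G$ is at most
$$\rho+C\sqrt{NL}\,(u+N^{-1})+2P(G^c|\mathcal G)=o_P(1).$$
The same bound holds for the atoms of $\sup_t|R(t)|$ given $\mathcal G$. We conclude as before, with $\mathcal G$ in place of $\mathcal D$. $\square$

**Proof of Theorem 3.5.** We may take $E\varepsilon^2=1$ and work on the event that the setting is separated. Let $\xi$ be centered, with variance 1, an exponential moment, and third and fourth cumulants $k_3$ and $k_4$. For independent copies $\xi_i$, put $p_\xi(x)=P(|N^{-1/2}\sum_{i\le N}\xi_i|>x)$. Cramér's theorem (Petrov, 1975, Chapter VIII) gives, uniformly for $\sqrt L\le x\le2\sqrt L$,
$$p_\xi(x)\sim\bar\Phi(x)\{e^{\psi(x)}+e^{\psi(-x)}\},\qquad\psi(x)=\frac{x^3}{\sqrt N}\Lambda\Big(\frac x{\sqrt N}\Big).\tag{A.8}$$
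Here $\Lambda(s)=k_3/6+(k_4-3k_3^2)s/24+\cdots$ is analytic near 0. Hence
$$\log\frac{p_\xi(x)}{\bar\Phi(x)}=\frac{|k_3|x^3}{6\sqrt N}+\frac{\{k_4-3k_3^2+o(1)\}x^4}{24N}+O(1).\tag{A.9}$$

On this interval, the equivalent of $p_\xi$ in (A.8) has logarithm $-x^2(1+o(1))/2$ and logarithmic derivative $O(\sqrt L)$. So for each $\tau>0$ there is $x_n\sim\sqrt{2L}$ such that $Mp_\varepsilon(x_n')\to\tau$ whenever $x_n'-x_n=o(L^{-1/2})$.

Let $W=\sqrt N\max_t|R(t)|$, and define $W^{boot}$ likewise. Since $V_1$ is sub-Gaussian and $L=o(N)$, we have $\max_tN^{-1}\sum_{i\in I(t)}|V_i|=O_P(1)$. So, up to $O_P(\sqrt N\eta)=o_P(L^{-1/2})$, the variables $W$ and $W^{boot}$ are maxima of $M$ independent variables with tails $p_\varepsilon$ and $p_{\varepsilon V}$. For $W^{boot}$ this refers to the joint law of data and multipliers. In particular $P(W\le x_n)\to e^{-\tau}$.

In part 1, (A.9) gives $p_{\varepsilon V}/p_\varepsilon\to0$ uniformly, so $P(W^{boot}\le x_n)\to1$. Then $P^{\mathcal S}(W^{boot}\le x_n)\to1$ in probability, and $\sqrt N\hat q\le x_n$ with probability tending to one. The upper limit of the coverage is thus at most $e^{-\tau}$, and we let $\tau\to\infty$. The normal band is treated in the same way, with a normal $\xi$ in place of $\varepsilon V$.

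In part 2, (A.9) gives $p_{\varepsilon V}/p_\varepsilon\to\infty$ uniformly. If $|EV^3|>1$, this comes from the cubic term. If $|EV^3|=1$, the cubic terms cancel, and $1=\{EV(V^2-1)\}^2\le EV^4-1$. The fourth cumulant of $\varepsilon V$ then exceeds that of $\varepsilon$, and the difference of the quartic terms tends to $+\infty$. Hence $\sqrt N\hat q>x_n$ with probability tending to one. The lower limit of the coverage is at least $e^{-\tau}$, and we let $\tau\to0$. $\square$

**Proof of Corollary 4.1.** Let $s=C_0(\log n)^{-1/\beta}$, and write $p=P(\|\mathcal X\|\le s)=\Phi(-x)$. Choose $C_0$ large, and then $\delta$ small, so that for large $n$,
$$n^{-1/12}\le p\le P(\|\mathcal X\|\le4s)\le n^{-3\delta}.$$
Let $H_n$ be the set of sums $g+g'$, where $\|g'\|\le s$ and $g$ has Cameron–Martin norm $|g|\le2x$. We use two standard Gaussian inequalities (see Li and Shao, 2001). Borell's inequality gives
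$$P(\mathcal X\in H_n)\ge\Phi(\Phi^{-1}(p)+2x)=1-p.$$
The shift inequality states that $P(\|\mathcal X-g\|\le s)\ge e^{-|g|^2/2}p$. Since $p\le e^{-x^2/2}$, it gives
$$P(\|\mathcal X-\chi\|\le2s)\ge p^5\ge n^{-5/12}\qquad(\chi\in H_n).$$

By Chernoff's bound and the Borel–Cantelli lemma, two facts hold almost surely for large $n$. First, $b\le2s$ at the origin and at every sample curve or new curve in $H_n$. Second, at most a fraction $2p$ of the sample lies outside $H_n$. Distances have continuous laws, so $\#I(t)=N$. Also $h\le b(\chi)$, because $N\le\sqrt n$.

Some new curve lies outside $H_n$ with probability at most $Mp\to0$. On this event, replace $\mathcal T$ by the single pair at the origin, which does not affect statements in probability. Proposition 3.1 now applies with $s_n=2s$, and gives $\gamma=\rho\asymp(\log n)^{-1/\beta}$. Since $\log(1/\rho)=O(L)$ and $L\le N$, Theorem 3.2 and Corollary 3.4 yield the first assertion.

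The difference of two new curves has the law of $\sqrt2\,\mathcal X$. So two new curves lie within distance $4s$ of each other with probability at most $M^2n^{-3\delta}\to0$. The sets $I(t)$ are therefore disjoint with probability tending to one. Finally, (A.3) gives $\eta=O_P(s)=o_P((NL)^{-1/2})$, and Theorem 3.5 yields the second assertion. $\square$
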